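# Distributed Event-Triggered Resource Allocation Under Switching Graphs: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short, self-contained convergence proof for the dynamic event-triggered resource allocation algorithm of Li, Shi, Qin and Wang. The costs are smooth and convex, and the network switches arbitrarily among connected undirected graphs. One descent inequality separates a shifted iterate from all later ones by a hyperplane. An elementary geometric lemma then shows that the trajectory has finite length, which gives convergence to an optimal solution. The step-size range grows from $h<1/(4\lambda_d l)$ to $h<1/(3\lambda_d l)$. Here $l$ is the largest local smoothness constant; the original statement prints the smallest, and an example shows that this must be corrected. The same inequality yields linear convergence for strongly convex costs.

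**Index Terms**—Dynamic event-triggered mechanism, finite length, resource allocation, switching graphs.

## I. Introduction

Generators that share a load, like servers that share a workload, must divide a fixed total at least cost while talking only to their neighbors. Event-triggered rules save communication in such networks, since an agent transmits only when its last message has become too inaccurate.

The Mirror-EXTRA algorithm [2] solves this problem with a constant step size, and a static event-triggered method for fixed graphs is given in [3]. Li, Shi, Qin and Wang [1] add a dynamic trigger and switching graphs. Their main theorem asserts that the iterates converge for general convex costs. Its proof uses an energy function built from the active Laplacian, and it does not estimate the change of that function at a switch. As written, the argument therefore addresses a fixed graph.

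The cost itself is an energy that does not depend on the graph. It is used for time-varying networks in [4], [5], and we borrow this idea. However, descent of the cost does not by itself give a single limit when there are many solutions. The usual arguments for that step restrict the variation of the metric [6], or assume analyticity [7] or a growth condition [8].

Another route is the finite length of self-contracted curves, known in Euclidean space [9], [10], for any fixed norm in finite dimension [11], and under certain relaxations [12]. It is applied to gradient methods in [13], [14]. These works are the closest to our argument, and the idea of paying for length with the shrinking of the remaining trajectory comes from them. Here the metric may change at every step, so we prove a lemma that needs only separating hyperplanes.

The contributions are as follows.

1) Theorem 1 of [1] is proved for arbitrary switching, with a larger step-size range and the stronger conclusion of finite length. The solution set may be unbounded.

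2) The analysis of the algorithm reduces to one inequality. It needs no square roots of Laplacians, dual solution, parameter-matching equation or perturbed Lyapunov recursion. No result from the references is assumed.

3) The geometric lemma has a short inductive proof. An example shows that a finite-length statement is already implicit in the theorem of [1].

*Notations:* $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ are Euclidean, $[u,u']$ is a line segment, and $\operatorname{col}$ stacks vectors. For points $x_0,x_1,\ldots$, the length up to index $N$ is $\Lambda_N=\sum_{k=0}^{N-1}\|x_{k+1}-x_k\|$. Constants in $O(\cdot)$ do not depend on $k$.

## II. Preliminaries

There are $n\ge2$ agents. Agent $i$ has an allocation $X_i\in\mathbb R^m$, a demand $C_i\in\mathbb R^m$, and a convex cost $g_i$ whose gradient is $l_i$-Lipschitz, with $l_i>0$. With $X=\operatorname{col}(X_i)$ and $C=\operatorname{col}(C_i)$, the problem is

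$$
\min_{X\in\Omega}\ G(X)=\sum_{i=1}^n g_i(X_i),\qquad \Omega=\Big\{X:\sum_i X_i=\sum_i C_i\Big\}. \tag{1}
$$

As in the proof in [1], an optimal solution $X^*$ is assumed to exist. The gradient of $G$ is Lipschitz with constant $l=\max_i l_i$.

At time $k$, an arbitrary signal $\delta(k)$ selects one of finitely many connected undirected graphs. Graph $p$ has weights $a_{ij}^p\ge0$ and Laplacian $L_p$, and $\bar L_p=L_p\otimes I_m$. Let $\lambda_x$ and $\lambda_d$ be the smallest and largest nonzero eigenvalues among these matrices. Every $\bar L_p$ has range $\{Y:\sum_iY_i=0\}$, and $P$ denotes the orthogonal projection onto this subspace. A point $X\in\Omega$ is optimal exactly when $P\nabla G(X)=0$.

The next two lemmas concern a path whose points are separated from their successors by hyperplanes. They show that, on a long path, the margins of separation add up to only a small fraction of the length.

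**Lemma 1.** *Let $Q\subset\mathbb R^d$ be a closed cube of any dimension from $0$ to $d$, and let $\varepsilon>0$. There is a constant $A(Q,\varepsilon)\ge0$ with the following property. Suppose that a nonempty set $S\subset\mathbb R^d$ and triples $(x_k,u_k,\gamma_k)\in\mathbb R^d\times Q\times[0,\infty)$, $0\le k\le N$, satisfy*

$$
\langle u_k,x_k-z\rangle\ge\gamma_k\quad\text{for all } z\in S_k:=S\cup\{x_t:t>k\}. \tag{2}
$$

*Then, with $D=\max_{k\le N}\operatorname{dist}(x_k,S)$,*

$$
\sum_{k=0}^N\gamma_k\le\varepsilon\Lambda_N+A(Q,\varepsilon)D.
$$

*Proof.* Put $s_k=\|x_{k+1}-x_k\|$ for $k<N$, $s_N=0$ and $u_{N+1}=u_N$. We first show that consecutive steps can be merged: for $a\le b\le N$, $w\in[u_b,u_{b+1}]$ and $z\in S_b$,

$$
\langle w,x_a-z\rangle\ge\sum_{k=a}^b\big(\gamma_k-\|w-u_k\|s_k\big). \tag{3}
$$

For every $w$ and every $k<N$, (2) and the Cauchy–Schwarz inequality give

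$$
\langle w,x_k-x_{k+1}\rangle\ge\gamma_k-\|w-u_k\|s_k,
$$

so it suffices to treat $a=b$. Both sides of (3) are then affine in $w$ along the segment. At $w=u_b$, (3) is (2). At $w=u_{b+1}$ with $b<N$, it is the sum of the last display and $\langle u_{b+1},x_{b+1}-z\rangle\ge0$. This proves (3).

Now use induction on $\dim Q$. Cut $Q$ into finitely many closed cubical cells of diameter at most $\varepsilon/2$, and let $F_1,\ldots,F_M$ be all their facets. Split $0,\ldots,N$ into runs as follows. A run starts at the first unused index $a$, picks a cell containing $u_a$, and lasts as long as $u_k$ stays in that cell.

If the run ends at $b<N$, the segment $[u_b,u_{b+1}]$ leaves the cell through a facet; let $w$ be the exit point. If $b=N$, let $w=u_N$. In both cases $w$ lies in the cell, so (3) gives

$$
\langle w,x_a-z\rangle\ge\Gamma:=\sum_{k=a}^b\Big(\gamma_k-\frac{\varepsilon}{2}s_k\Big)\quad\text{for all } z\in S_b. \tag{4}
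$$

For the last run, taking $z\in S$ yields $\Gamma\le D\max_{u\in Q}\|u\|$. If $Q$ is a point, there is no other run, which settles the base case.

Otherwise, assign each remaining run with $\Gamma>0$ to one facet containing its $w$. By (4), the triples $(x_a,w,\Gamma)$ assigned to $F_i$, taken in order, again satisfy (2). The path through their points has length at most $\Lambda_N$. Apply the induction hypothesis to each $F_i$ with $\varepsilon/(2M)$, and sum $\Gamma$ over all runs:

$$
\sum_{k=0}^N\gamma_k-\frac\varepsilon2\Lambda_N\le\frac\varepsilon2\Lambda_N+\Big(\max_{u\in Q}\|u\|+\sum_{i=1}^M A\big(F_i,\tfrac{\varepsilon}{2M}\big)\Big)D.\qquad\blacksquare
$$

**Lemma 2.** *Let infinite sequences $x_k,u_k\in\mathbb R^d$ and $\gamma_k\ge0$ satisfy (2) with $S$ a single point, and let $\{u_k\}$ be bounded. If $\Lambda_N\to\infty$, then $\sum_{k=0}^N\gamma_k=o(\Lambda_N)$.*

*Proof.* Translate so that $S=\{0\}$. Then (2) also holds with $S$ replaced by the cone $K=\{z:\langle u_k,z\rangle\le0\text{ for all }k\}$.

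Let $z_N$ be a point among $x_0,\ldots,x_N$ farthest from $K$. The vectors $z_N/\Lambda_N$ are bounded, because $\|z_N\|\le\|x_0\|+\Lambda_N$. Their cluster points lie in $K$, because (2) gives $\sup_t\langle u_k,x_t\rangle<\infty$ for each $k$. Hence $\operatorname{dist}(z_N,K)=o(\Lambda_N)$. Apply Lemma 1 with $S=K$, a cube containing all $u_k$, and arbitrary $\varepsilon>0$. ∎

## III. Main Results

The algorithm of [1] starts from any $X(0)$ and $Z(-1)=0$. Let $\nabla\hat g_i(k)$ be the latest gradient transmitted by agent $i$, and put $e_i(k)=\nabla g_i(X_i(k))-\nabla\hat g_i(k)$. The updates are

$$
\begin{aligned}
r_i(k)&=\textstyle\sum_j a_{ij}^{\delta(k)}\big(\nabla\hat g_i(k)-\nabla\hat g_j(k)\big),\\
Z_i(k)&=Z_i(k-1)+r_i(k),\\
X_i(k+1)&=C_i-2hZ_i(k)+hZ_i(k-1).
\end{aligned} \tag{5}
$$

Agent $i$ transmits, which resets $e_i(k)$ to zero, at $k=0$ and whenever

$$
\|e_i(k)\|\ge\theta_i\eta_i(k)+c_i\beta_i^k+\varphi_i(k),\qquad \varphi_i(k)=\frac{\rho_i\beta_i^k}{1+\|r_i(k)\|}. \tag{6}
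$$

The threshold variable follows

$$
\eta_i(k+1)=(1-\tau_i)\eta_i(k)+c_i\beta_i^k+\varphi_i(k)-\|e_i(k)\|. \tag{7}
$$

The parameters satisfy $\beta_i,\theta_i\in(0,1)$, $0<\tau_i<1-\theta_i$, $c_i>1$, $\rho_i>0$ and $\eta_i(0)>0$. Write $E(k)=\operatorname{col}(e_i(k))$ for the error after the transmissions at time $k$.

The trigger enters the proof only through the following bound. It is the estimate behind [1, Lemma 2], proved here without the side condition $\beta_i<1-\tau_i$ used there.

**Lemma 3.** *There are $B>0$ and $q\in(0,1)$, depending only on the trigger parameters, such that $\|E(k)\|\le Bq^k$.*

*Proof.* Choose $q<1$ larger than every $\beta_i$ and every $1-\tau_i$. By (7), $\eta_i(k+1)\le(1-\tau_i)\eta_i(k)+(c_i+\rho_i)q^k$. Induction gives $\eta_i(k)\le B_iq^k$, where $B_i=\max\{\eta_i(0),(c_i+\rho_i)/(q-1+\tau_i)\}$. The error is either zero or below the threshold in (6), so $\|e_i(k)\|\le(\theta_iB_i+c_i+\rho_i)q^k$. ∎

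**Theorem 1.** *Let $0<h<1/(3\lambda_dl)$. For every switching signal, the iterates of (5)–(7) satisfy $\sum_k\|X(k+1)-X(k)\|<\infty$. Moreover, $X(k)$ converges to an optimal solution $X^\infty$ of (1), and $Z(k)$ converges to the fixed point $(C-X^\infty)/h$.*

*Proof.* Define

$$
x_k=C-hZ(k-1)\in\Omega,\qquad y_k=\nabla G(X(k)),\qquad v_k=h\bar L_{\delta(k)}\big(y_k-E(k)\big).
$$

Put $v_{-1}=C-X(0)$ and $s_k=\|v_k\|$. Then (5) takes the two-sequence form of Popov's method [15]:

$$
x_{k+1}=x_k-v_k,\qquad X(k)=x_k-v_{k-1}\qquad(k\ge0). \tag{8}
$$

Whichever graph is active, the eigenvalue bounds give

$$
\langle y_k,v_k\rangle\ge\frac{s_k^2}{h\lambda_d}-\|E(k)\|s_k,\qquad \|Py_k\|\le\frac{s_k}{h\lambda_x}+\|E(k)\|. \tag{9}
$$

Choose $\sigma>1$ with $(2+\sigma^2)l<1/(h\lambda_d)$, and let $\alpha_k=\alpha_0q^k$. For sufficiently large $\alpha_0>0$, (9), Lemma 3 and Young's inequality give

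$$
\langle y_k,v_k\rangle\ge(2+\sigma^2)ls_k^2-l(\alpha_k^2-\alpha_{k+1}^2). \tag{10}
$$

*Descent.* Smoothness and then convexity give, for every $z$,

$$
\begin{aligned}
G(x_{k+1})&\le G(X(k))+\langle y_k,x_{k+1}-X(k)\rangle+\tfrac l2\|v_k-v_{k-1}\|^2\\
&\le G(z)+\langle y_k,x_k-z\rangle-\langle y_k,v_k\rangle+ls_k^2+ls_{k-1}^2.
\end{aligned}
$$

Set $R_k=(s_{k-1}^2+\alpha_k^2)^{1/2}$ and $V_k=G(x_k)+lR_k^2$. Inserting (10) yields the key inequality

$$
V_{k+1}\le G(z)+\langle y_k,x_k-z\rangle-l(\sigma^2s_k^2-R_k^2). \tag{11}
$$

With $z=x_k$, it reads

$$
V_{k+1}\le V_k-l\sigma^2s_k^2. \tag{12}
$$

*Separation.* Let $z=X^*$, or let $z=x_t$ with $t>k$. Then $G(z)\le V_{k+1}$, by optimality in the first case and by (12) in the second. Since $x_k,z\in\Omega$, (11) gives

$$
\langle Py_k,x_k-z\rangle\ge l(\sigma s_k+R_k)(\sigma s_k-R_k).
$$

Thus (2) holds with $S=\{X^*\}$ and

$$
\gamma_k=\max\{\sigma s_k-R_k,0\},\qquad
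u_k=\begin{cases}\dfrac{Py_k}{l(\sigma s_k+R_k)},&\gamma_k>0,\\[2mm]0,&\gamma_k=0.\end{cases}
$$

By (9) and Lemma 3, $\|Py_k\|=O(s_k+R_k)$, so $\{u_k\}$ is bounded.

*Convergence.* Since $R_k\le s_{k-1}+\alpha_k$,

$$
\sum_{k=0}^N\gamma_k\ge(\sigma-1)\Lambda_N-s_{-1}-\frac{\alpha_0}{1-q}.
$$

Lemma 2 therefore rules out $\Lambda_N\to\infty$, so $\sum_ks_k<\infty$. By (8), both $\{x_k\}$ and $\{X(k)\}$ have finite length, and they share a limit $X^\infty\in\Omega$. By (9), $P\nabla G(X^\infty)=0$, so $X^\infty$ is optimal.

Finally, $Z(k)=(C-x_{k+1})/h\to(C-X^\infty)/h$. The limiting pair is a fixed point of (5) for every graph, because $\bar L_p\nabla G(X^\infty)=0$. ∎

*Remark 1.* Theorem 1 of [1] assumes $h<1/(4\lambda_dl)$ and prints $l=\min_il_i$. Its proof uses $l$ as a Lipschitz constant of $\nabla G$, which calls for $\max_il_i$. With the minimum, the statement is false, as Example 1 below shows. With this necessary correction, it is contained in Theorem 1 above.

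The linear rate in [1, Theorem 2], stated there for $h<1/(8\lambda_dl)$, also follows from (11).

**Theorem 2.** *If every $g_i$ is $\mu$-strongly convex with $\mu>0$, and $0<h<1/(3\lambda_dl)$, then $\|X(k)-X^*\|=O(\omega^k)$ for some $\omega\in(0,1)$.*

*Proof.* For $k\ge1$ we have $X(k)\in\Omega$, so strong convexity gives $\mu\|X(k)-X^*\|\le\|Py_k\|=O(s_k+R_k)$. By (8), also $\|x_k-X^*\|=O(s_k+R_k)$.

Put $\Delta_k=V_k-G(X^*)+\alpha_k^2\ge0$. Inequality (11) at $z=X^*$ gives $\Delta_{k+1}=O(s_k^2+R_k^2)$. Two steps of (12) give $s_k^2+R_k^2=O(\Delta_{k-1}-\Delta_{k+1})$. Hence $\Delta_{k+1}\le\kappa\Delta_{k-1}$ for a constant $\kappa<1$. Since $\|X(k)-X^*\|^2=O(\Delta_{k-1})$, the claim follows. ∎

## IV. Examples

Simulations of the algorithm are reported in [1]. The two examples here are exact and concern the statement of the theorem.

*Example 1 (the smallest $l_i$ cannot be used).* Take two scalar agents joined by an edge of weight one, so $\lambda_d=2$. Let $C=0$, $g_1(x)=x^2/2$ and $g_2(x)=19x^2/2$. The step size $h=1/10$ is below $1/(4\lambda_d\min_il_i)=1/8$.

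Start from $X(0)=(\xi_0,-\xi_0)$ and write $\xi_k=(-1)^kX_1(k)$. Then (5) gives

$$
\xi_1=4\xi_0,\qquad \xi_{k+1}=3\xi_k+2\xi_{k-1}+\zeta_k\quad(k\ge1),
$$

where $\zeta_k$ collects the triggering errors. By Lemma 3, $|\zeta_k|\le6hB<B$, and $B$ does not depend on $\xi_0$. For $\xi_0\ge B$, induction gives $\xi_{k+1}\ge3\xi_k$, so the iterates diverge.

*Example 2 (convergence under switching forces finite length).* Take three agents with $g_2=g_3=0$, and let $g_1$ be any smooth convex function with a minimizer. Switch between the unit-weight paths $1$–$2$–$3$ and $1$–$3$–$2$.

On both graphs $r_1(k)=\nabla\hat g_1(k)$, so the trajectory of agent 1 does not depend on the signal. On the first graph $r_2(k)=-r_1(k)$, and on the second $r_2(k)=0$. Thus $Z_2(k)$ converges for every signal exactly when every subseries of $\sum_kr_1(k)$ converges. In $\mathbb R^m$ this means $\sum_k\|r_1(k)\|<\infty$. Hence the convergence claim of [1] itself implies finite length of the trajectory of agent 1.

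## V. Conclusion

This paper proved convergence of the event-triggered algorithm of [1] for smooth convex costs under arbitrary switching among connected graphs. One inequality provides both descent and separating hyperplanes, and the hyperplanes force finite length. The same inequality gives a linear rate under strong convexity. The constant in Lemma 1 grows rapidly with the dimension, and sharper length bounds remain a topic for further work.
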